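\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{The cost of extending the horizon in finite time stability\\
of linear tempered fractional systems with time delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the homogeneous tempered fractional delay system of Zitane and Torres, of order $\alpha\in(0,1)$, whose constant matrices are multiplied by $e^{-\rho t}$. Suppose that it amplifies initial data by at most $M$ on $[0,T]$. We prove that it amplifies them by at most $CM^N$ on a longer finite interval $[0,T']$, where $N$ is an explicit integer and $C$ depends neither on the matrices nor on the dimension. Systems of dimension $O(\log M)$ attain this order. This gives the exact exponent for every finite $T'>T$ when $T$ does not exceed the delay, and for all such $T'$ outside an explicit discrete set otherwise. Without the delayed term, the exact exponent is $\lceil(1-e^{-\rho T'/\alpha})/(1-e^{-\rho T/\alpha})\rceil$, even for $T'=\infty$. With it, no power of $M$ controls the whole half-line. The exponent is computed in two examples.
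\end{abstract}

\section{Introduction}

Tempered fractional operators damp a power law memory by an exponential factor. They describe transport that is anomalous on short time scales and ordinary on long ones \cite{Cartea,Sabzikar}. In such models one often has to keep the state below a given level during a given period, which is the subject of finite time stability.

For Caputo systems with delay, sufficient conditions have been derived from Gr\"onwall inequalities \cite{Lazarevic}, from the method of steps \cite{DuJia}, and from delayed Mittag-Leffler matrices \cite{Elshenhab}. Zitane and Torres \cite{ZT} took up the question for the tempered fractional system (TFS)
\begin{equation}\label{sys}
\begin{cases}
{}^T\!D_0^{\alpha,\rho}y(t)=e^{-\rho t}\bigl(Ay(t)+By(t-\tau)\bigr), & t\ge0,\\
y(t)=\omega(t), & t\in[-\tau,0],
\end{cases}
\end{equation}
and for its Lipschitz perturbations; see also \cite{ZT2}. Their two criteria measure the system by the largest singular values of $A$ and $B$, and turn these numbers into bounds that grow exponentially with the horizon.

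Singular values can be very large for systems with small trajectories. We therefore replace them by the true amplification $M$ on a test interval $[0,T]$, and ask for the best bound that any criterion can then give on a longer interval $[0,T']$. For an autonomous ordinary system, restarting the solution gives $M^{\lceil T'/T\rceil}$. System \eqref{sys} has memory and a time dependent factor, so it cannot be restarted. It is not even clear that a bound free of $A$ and $B$ exists.

The closest results that we know concern autonomous equations without delay. Abadias, Lizama and Miana \cite{ALM} extend local solution families of Volterra equations to the half-line. In \cite{MLalg}, a product formula for Mittag-Leffler functions is used to pass from a local bound on a fractional resolvent family to an exponential one. We also use a formula of this kind (Lemma~\ref{lem:theta}), and claim no novelty for it or for the resulting upper bound for Caputo systems without delay.

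Here we answer the question for \eqref{sys}. We define explicit times $0=t_0<t_1=T<t_2<\cdots$, tending to infinity, and show that for large $M$ the worst amplification on $[0,T']$ is
\[
\text{of exact order } M^N \quad\text{whenever}\quad t_{N-1}<T'<t_N .
\]
The endpoint $T'=t_N$ is included if $T\le\tau$. If $T>\tau$ and $N\ge2$, we only place that endpoint between $M^N$ and $M^{N+1}$. The upper bound rests on an explicit change of clock, under which the delay acts as a dilation. This allows us to estimate separately the parts of a solution that have passed through the delay $0,1,2,\dots$ times. The lower bound comes from a chain of fast oscillators with $N$ amplifiers, placed so that a signal can cross essentially only one of them during the test.

Section~\ref{sec:2} collects facts on Mittag-Leffler functions. Section~\ref{sec:3} contains the criterion (Theorem~\ref{thm:up}), the matching construction (Theorem~\ref{thm:low}) and the case $B=0$ (Theorem~\ref{thm:free}). Examples follow in Section~\ref{sec:4}, and open questions in Section~\ref{sec:5}.

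\section{Preliminaries}\label{sec:2}

Throughout, $0<\alpha<1$, and $\|\cdot\|$ is the maximum norm or the induced matrix norm. Functions on an interval starting at $0$ are extended by zero to the left and identified when they agree almost everywhere. We write $\|f\|_s$ for the essential supremum of $\|f\|$ on $[0,s]$, with $\|f\|_s=0$ if $s\le0$. Convolution is denoted by $*$, and $\delta_a$ is the unit mass at $a$.

\begin{definition}[See \cite{Sabzikar,ZT}]
Let $I^\alpha f=(t^{\alpha-1}/\Gamma(\alpha))*f$, and let ${}^C\!D_0^\alpha$ be the Caputo derivative. For $\rho>0$, the tempered integral and derivative are
\[
{}^T\!I_0^{\alpha,\rho}f=e^{-\rho t}I^\alpha(e^{\rho t}f),\qquad
{}^T\!D_0^{\alpha,\rho}f=e^{-\rho t}\,{}^C\!D_0^\alpha(e^{\rho t}f).
\]
\end{definition}

Let $E_{\alpha,\beta}(w)=\sum_{k\ge0}w^k/\Gamma(k\alpha+\beta)$ and $E_\alpha=E_{\alpha,1}$. The following facts are classical; the second comes from collapsing Hankel's contour onto the negative axis.

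\begin{lemma}[See \cite{GKMR}]\label{lem:ML}
For locally bounded $f$, the only locally bounded solution of $x=x_0+I^\alpha(Ax+f)$ is
$x=E_\alpha(s^\alpha A)x_0+\bigl(s^{\alpha-1}E_{\alpha,\alpha}(s^\alpha A)\bigr)*f$.
Moreover, for $\operatorname{Re}w\ge0$,
\begin{equation}\label{rep}
E_\alpha(w^\alpha)=\frac{e^w}{\alpha}-\phi(w),\quad
\phi(w)=\int_0^\infty e^{-wu}\psi(u)\dd u,\quad
\psi(u)=\frac{\sin\alpha\pi}{\pi}\,\frac{u^{\alpha-1}}{u^{2\alpha}-2u^\alpha\cos\alpha\pi+1}.
\end{equation}
\end{lemma}

Taking $w=0$, we see that the positive functions $\psi_t(u)=\psi(u/t)/t$ have integral $1/\alpha-1$. For $t,s>0$, set
\[
(\Theta_tf)(s)=\frac1\alpha f(t+s)-(\psi_s*f)(t)-(\psi_t*f)(s).
\]
Then $\|\Theta_tf\|_\infty\le(3/\alpha)\|f\|_\infty$. This operator replaces translation by $t$. The next lemma is a Mittag-Leffler product formula (compare \cite{MLalg}), in a form that allows a forcing term.

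\begin{lemma}\label{lem:theta}
If $f$ is locally bounded and $x=x_0+I^\alpha f$, then $\Theta_tx=x(t)+I^\alpha\Theta_tf$ for every $t>0$.
\end{lemma}

\begin{proof}
The values at $(t,s)$ only involve $f$ on $[0,t+s]$, so we may assume that $f$ is bounded. Take Laplace transforms in $t$ and $s$, with distinct variables $\lambda,\mu>0$. By \eqref{rep},
\[
\int_0^\infty e^{-\mu s}\phi(\lambda s)\dd s=\frac1{\alpha(\mu-\lambda)}-\frac{\mu^{\alpha-1}}{\mu^\alpha-\lambda^\alpha},
\]
first for $\mu>\lambda$ and then by analytic continuation. The transform of $f(t+s)$ is $(\hat f(\mu)-\hat f(\lambda))/(\lambda-\mu)$. Hence
\[
\widehat{\Theta f}(\lambda,\mu)=\frac{\lambda^{\alpha-1}\hat f(\mu)-\mu^{\alpha-1}\hat f(\lambda)}{\lambda^\alpha-\mu^\alpha},
\]
and likewise for $x$. Inserting $\hat x(\lambda)=x_0/\lambda+\lambda^{-\alpha}\hat f(\lambda)$ gives $\widehat{\Theta x}=\hat x(\lambda)/\mu+\mu^{-\alpha}\widehat{\Theta f}$. This is the transform of the asserted identity, both sides of which are continuous for $t,s>0$.
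\end{proof}

The last lemma of this section lets a fractional system imitate an ordinary one.

\begin{lemma}\label{lem:fast}
Let $\mathcal C$ be a square matrix, $c_\nu=\alpha(\ii\nu)^{\alpha-1}$ and $\mathcal A=(\ii\nu)^\alpha I+c_\nu\mathcal C$. As $\nu\to+\infty$, on every bounded interval of $s\ge0$,
\begin{align*}
E_\alpha(s^\alpha\mathcal A)&=\alpha^{-1}e^{\ii\nu s}e^{s\mathcal C}-\phi(\ii\nu s)I+o(1)&&\text{uniformly},\\
c_\nu s^{\alpha-1}E_{\alpha,\alpha}(s^\alpha\mathcal A)&=e^{\ii\nu s}e^{s\mathcal C}+o(1)&&\text{in }L^1.
\end{align*}
\end{lemma}

\begin{proof}
The function $\psi$ is holomorphic for $|\arg u|<\pi$. Rotating the ray of integration in \eqref{rep} to $\arg u=-\pi/2$ shows that $\phi$ extends to a bounded holomorphic function on the upper half-plane. It follows that $|\phi'(w)|\le C|w|^{\alpha-1}$ for $|\arg w-\pi/2|\le\pi/6$: use Cauchy's estimate for $|w|\ge1$ and the series of $E_\alpha$ for $|w|\le1$.

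Put $Y=(I+\alpha\mathcal C/(\ii\nu))^{1/\alpha}$ and $Z=\ii\nu Y$. Then $Z^\alpha=\mathcal A$, $Y\to I$ and $Z-\ii\nu I\to\mathcal C$. Since $s^{\alpha-1}E_{\alpha,\alpha}(s^\alpha\mathcal A)=\mathcal A^{-1}\frac{\mathrm d}{\mathrm ds}E_\alpha(s^\alpha\mathcal A)$, the two left-hand sides equal
\[
\alpha^{-1}e^{sZ}-\phi(sZ)\qquad\text{and}\qquad Y^{1-\alpha}\bigl(e^{sZ}-\alpha\phi'(sZ)\bigr).
\]
Cauchy's formula for functions of $Y$ on the circle $|\zeta-1|=1/2$ gives $\phi(sZ)-\phi(\ii\nu s)I\to0$ uniformly in $s$, and $\|\phi'(sZ)\|\le C(\nu s)^{\alpha-1}$. Both claims follow.
\end{proof}

\section{Main Results}\label{sec:3}

Let $\rho,\tau>0$, let $A,B$ be real $n\times n$ matrices, and let $\omega$ be continuous, with supremum norm $\|\omega\|_C$. As in \cite{ZT}, the solution of \eqref{sys} is the mild one:
\begin{equation}\label{mild}
y=e^{-\rho t}\omega(0)+{}^T\!I_0^{\alpha,\rho}\bigl[e^{-\rho t}(Ay+By(\cdot-\tau))\bigr].
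\end{equation}

\begin{definition}[See \cite{ZT}]
System \eqref{sys} is finite time stable with respect to $\{\xi,\varepsilon,[0,T]\}$ if $\|y(t)\|<\varepsilon$ on $[0,T]$ whenever $\|\omega\|_C<\xi$.
\end{definition}

By linearity, this holds exactly when $G(T)\le\varepsilon/\xi$, where
\[
G(T)=\sup\{\|y\|_T:\ \|\omega\|_C\le1\}\ge1
\]
is the \emph{gain}. The gain is unchanged if $\omega$ is allowed to be any measurable function bounded by $1$. Indeed, such an $\omega$ is an almost everywhere limit of continuous functions with the same bound and the same value at $0$, and the solutions of \eqref{mild} then converge locally uniformly. Our object is
\[
W(M;T,T')=\sup\{G(T'):\ n\ge1,\ A,B\in\mathbb R^{n\times n},\ G(T)\le M\},\qquad 0<T<T'.
\]
It is the smallest ratio $\varepsilon/\xi$ that can be guaranteed on $[0,T']$ from the ratio $M$ on $[0,T]$.

Write $T=m\tau+r$, with an integer $m\ge0$ and $0<r\le\tau$, and put
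\[
L=\alpha/\rho,\qquad \sigma(t)=L(1-e^{-t/L}),\qquad p=e^{-\tau/L}.
\]
The clock $\sigma$ maps $[0,\infty)$ onto $[0,L)$, and
\begin{equation}\label{clock}
\sigma(j\tau+t)=\sigma(j\tau)+p^j\sigma(t).
\end{equation}
The \emph{critical times} are $t_k=\sigma^{-1}(s_k)$, where $s_0=0$ and
\begin{equation}\label{F}
s_{k+1}=F(s_k),\qquad F(s)=\min\bigl\{\sigma(T)+p^ms,\ \sigma((m+1)\tau)+p^{m+1}s\bigr\}.
\end{equation}
Note that $s<F(s)<L$ for $0\le s<L$. An equivalent form of the recursion is
\begin{equation}\label{rec}
e^{-t_{k+1}/L}=p^m\max\bigl\{e^{-t_k/L}-1+e^{-r/L},\ p\,e^{-t_k/L}\bigr\}.
\end{equation}
Thus $t_1=T$ and $T\le t_{k+1}-t_k\le(m+1)\tau$, with equality on the right for all large $k$.

In the proofs we take $\rho=1$, so that $L=\alpha$. This is achieved by using $\rho t$ as time and dividing $A,B$ by $\rho^\alpha$. The constants $c,C>0$ may depend on $\alpha,\rho,\tau,T,T'$ and on auxiliary numbers chosen from these. They never depend on $n,A,B$ or $M$.

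Let $Jf=I^\alpha(e^{-t}f)$, $Sf=\delta_\tau*f$ and $\tilde B=e^\tau B$. For $z(t)=e^ty(t)$, $t\ge0$, equation \eqref{mild} reads
\begin{equation}\label{z}
z=\omega(0)+J(Az+\tilde BSz+\tilde Bz_-),\qquad z_-(t)=e^{t-\tau}\omega(t-\tau)\mathbf 1_{[0,\tau)}(t).
\end{equation}
Since $e^{-\tau}=p^\alpha$, we have
\begin{equation}\label{JS}
JS=p^\alpha SJ.
\end{equation}

We first remove the factor $e^{-t}$. Similarity of Volterra operators to fractional integration is a classical topic \cite{Malamud}. We need an explicit similarity, controlled in the supremum norm on the whole half-line. Powers of the Gamma function enter, as they do for the scalar equations with exponential coefficient in \cite{BSV}.

\begin{lemma}[Change of clock]\label{lem:V}
Let $\beta=(1-\alpha)/2$. There is a continuous real kernel $\mathcal K$ on $\{0\le w\le t\}$ such that
\[
Vf(t)=e^{-\beta t/\alpha}f(\sigma(t))+\int_0^t\mathcal K(t,w)f(\sigma(w))\dd w
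\]
satisfies $V1=1$ and $VI^\alpha=JV$. The map $V:L^\infty_{\rm loc}[0,L)\to L^\infty_{\rm loc}[0,\infty)$ is bijective, and
\begin{equation}\label{Vbound}
c(\alpha,t)\|f\|_{\sigma(t)}\le\|Vf\|_t\le C(\alpha)e^{t/2}\|f\|_{\sigma(t)},\qquad t>0.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Phi(\zeta)=\Gamma(\alpha\zeta)\alpha^{-\alpha\zeta}\Gamma(\zeta)^{-\alpha}$. By Stirling's formula, for $\operatorname{Re}\zeta\ge1/8$,
\[
\Phi(\zeta)=c_0\zeta^{-\beta}\Bigl(1+\frac{c_1}{\zeta}+O(|\zeta|^{-2})\Bigr),\qquad
\frac1{\zeta\Phi(\zeta)}=\frac{\zeta^{\beta-1}}{c_0}\Bigl(1-\frac{c_1}{\zeta}+O(|\zeta|^{-2})\Bigr),
\]
with $c_0>0$. Invert the first two terms of each expansion explicitly, and the remainders along $\operatorname{Re}\zeta=1/8$. Each remainder gives a $C^1$ function on $\mathbb R$ that vanishes for $u\le0$ and is $O(e^{u/8})$ together with its derivative. So $\Phi$ and $1/(\zeta\Phi)$ are the Laplace transforms of
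\[
h(u)=u^{\beta-1}h_0(u)\qquad\text{and}\qquad\ell(u)=u^{-\beta}\ell_0(u).
\]
Here $h_0,\ell_0\in C^1[0,\infty)$, they and their derivatives are $O(e^{u/6})$, and $h_0(0)\ell_0(0)=1/(\Gamma(\beta)\Gamma(1-\beta))$. For continuous $f$, define
\[
Uf(v)=\int_0^vh(u)f(\sigma(v)-\sigma(u))\dd u,\qquad Vf=\frac{\mathrm d}{\mathrm dt}(\ell*Uf).
\]

We compute the kernel of $V$. For $0\le w\le v$, define $u=u(v,w)\in[0,v]$ by $\sigma(u)=\sigma(v)-\sigma(w)$. Then $u_v=e^{(u-v)/\alpha}\in(0,1]$ and $u_w=-e^{(u-w)/\alpha}$, so $|u_{vv}|\le u_v/\alpha$ and $|u_{wv}|\le|u_w|/\alpha$. The function
\[
\chi(v,w)=\frac{u}{v-w}=\int_0^1u_v(w+\theta(v-w),w)\dd\theta
\]
is smooth and positive, and $|\chi_v|\le\chi/\alpha$. Put $g(v,w)=h_0(u)\chi^{\beta-1}|u_w|$. Changing variables gives $Uf(v)=\int_0^v(v-w)^{\beta-1}g(v,w)f(\sigma(w))\dd w$. Hence $(\ell*Uf)(t)=\int_0^tQ(t,w)f(\sigma(w))\dd w$, where
\[
Q(t,w)=\int_0^1(1-\theta)^{-\beta}\theta^{\beta-1}\ell_0\bigl((1-\theta)(t-w)\bigr)\,g\bigl(w+\theta(t-w),w\bigr)\dd\theta .
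\]
We have $Q(t,t)=e^{-\beta t/\alpha}$, and $\mathcal K=\partial_tQ$ is continuous. So $V$ has the stated form, which defines it for all locally bounded $f$. Since $|g|+|g_v|\le Ce^{v/6}\chi^{\beta-1}|u_w|$,
\[
\int_0^t|\mathcal K(t,w)|\dd w\le Ce^{t/3}\int_0^t(t-v)^{-\beta}\int_0^vu^{\beta-1}|u_w|\dd w\dd v\le Cte^{t/3},
\]
with $C=C(\alpha)$. This gives the right inequality in \eqref{Vbound}. As an operator on $f\circ\sigma$, $V$ is a Volterra operator of the second kind with continuous kernel. This gives bijectivity and the left inequality. It also shows that $V$ and $V^{-1}$ are continuous in $L^1$ on corresponding compact intervals.

Finally, let $f_k=I^{k\alpha}1=s^{k\alpha}/\Gamma(k\alpha+1)$, $k\ge0$. Since $\sigma(v)-\sigma(u)=e^{-u/\alpha}\sigma(v-u)$, we have $Uf_k=(e^{-ku}h)*(f_k\circ\sigma)$. Euler's Beta integral gives
\[
\widehat{Vf_k}(\zeta)=\frac{\Phi(\zeta+k)}{\Phi(\zeta)}\,\frac{\alpha^{k\alpha+1}\Gamma(\alpha\zeta)}{\Gamma(\alpha\zeta+k\alpha+1)}
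=\frac1{\zeta+k}\prod_{j=0}^{k-1}(\zeta+j)^{-\alpha}.
\]
This is the transform of $J^k1$, because $\widehat{Jf}(\zeta)=\zeta^{-\alpha}\hat f(\zeta+1)$. Thus $V1=1$, and $VI^\alpha=JV$ on polynomials in $s^\alpha$. These are dense in $L^1$ on compact intervals, which completes the proof.
\end{proof}

Let $\mathcal E(s)=E_\alpha(s^\alpha A)$, let $P$ be convolution with $s^{\alpha-1}E_{\alpha,\alpha}(s^\alpha A)\tilde B$, and put
\[
\mathcal S=V^{-1}SV,\qquad H=P\mathcal S,\qquad R=\sum_{j=0}^mH^j .
\]
By \eqref{z} and Lemmas~\ref{lem:ML} and~\ref{lem:V}, the function $x=V^{-1}z$ satisfies
\begin{equation}\label{x}
x=\mathcal E\omega(0)+PV^{-1}z_-+Hx .
\end{equation}
The operator $H$ describes one passage through the delay. By \eqref{Vbound}, $\|\mathcal Sf\|_s\le C(s)\|f\|_s$ for $s<L$, and $H^jf$ vanishes on $[0,\sigma(j\tau))$. In particular,
\begin{equation}\label{xR}
x=R\bigl(\mathcal E\omega(0)+PV^{-1}z_-\bigr)\quad\text{on }[0,\Sigma],\qquad \Sigma:=\sigma(T).
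\end{equation}

\begin{lemma}[The delay as a dilation]\label{lem:dil}
Let $\eta$ be a finite real measure on $[0,\infty)$, and let $\eta^{(j)}$ be its image under $s\mapsto p^js$. Then $H^j(\eta*f)=\eta^{(j)}*H^jf$ for every locally bounded $f$.
\end{lemma}

\begin{proof}
By \eqref{JS}, $\mathcal SI^\alpha=p^{-\alpha}I^\alpha\mathcal S$. Therefore
\[
1*\mathcal Sf=(\mathcal S1)*f(\cdot/p)
\]
holds for $f=I^{k\alpha}1$. As $\mathcal S1$ vanishes on $[0,\sigma(\tau))$, the right side at $s<L$ only involves $f$ on $[0,(s-\sigma(\tau))/p]\subset[0,s]$. By density in $L^1$, the identity holds for all locally bounded $f$. Now $(\eta*f)(\cdot/p)=\eta^{(1)}*f(\cdot/p)$, so $\mathcal S(\eta*f)=\eta^{(1)}*\mathcal Sf$. Since $P$ commutes with scalar convolutions, the claim follows by induction.
\end{proof}

\subsection{A criterion independent of the matrices}

The test on $[0,T]$ only bounds the sum $R$. Its terms dilate time by different factors, and this prevents them from cancelling for several translates of one input. The device resembles the differencing used to separate ridge functions \cite{Pinkus}.

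\begin{lemma}[Separation]\label{lem:sep}
Let $b,\vartheta>0$. There are $d>0$, with $md\le b/2$, and $C>0$ with the following property. For $0\le i\le m$, let $\eta_i=\delta_{id}+\gamma_i$, where $\gamma_i$ is carried by $[b,\infty)$ and has total variation at most $1$. Then, for all locally bounded $f$ and all $s\le\Sigma$,
\[
\max_{0\le j\le m}\|H^jf\|_{s-\vartheta}\le C\max_{0\le i\le m}\|R(\eta_i*f)\|_s .
\]
If $m=0$, one may take $\vartheta=0$.
\end{lemma}

\begin{proof}
Choose $d>0$ with $m^2d\le\vartheta$ and $(m^2+1)d\le p^mb/2$. By Lemma~\ref{lem:dil},
\[
\sum_{j=0}^m\eta_i^{(j)}*H^jf=R(\eta_i*f),\qquad 0\le i\le m.
\]
This is a linear system over the commutative algebra of finite measures on $[0,\infty)$. Up to a measure carried by $[p^mb,\infty)$, its determinant $\Delta$ is the Vandermonde determinant
\[
\det(\delta_{idp^j})=\prod_{j<k}(\delta_{dp^k}-\delta_{dp^j})
=\delta_a*\prod_{j<k}(\delta_0-\delta_{d(p^j-p^k)}),\qquad a=d\sum_{k=0}^mkp^k\le m^2d,
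\]
where the products are convolutions. As $p^mb\ge a+d$, we get $\Delta=\delta_a*(\delta_0-\gamma)$, where $\gamma$ is carried by $[dp^m(1-p),\infty)$ and has total variation at most $C$. Cramer's rule bounds $\|\Delta*H^jf\|_s$ by the right side of the claim. On $[0,\Sigma]$, convolution with $\delta_0-\gamma$ is inverted by a Neumann series with a bounded number of nonzero terms. So $\|\delta_a*H^jf\|_s$ obeys the same bound, and $a\le\vartheta$.
\end{proof}

\begin{theorem}\label{thm:up}
Let $N\ge1$. Suppose that $T'<t_N$, or that $T'=t_N$ and $T\le\tau$. There is $C=C(\alpha,\rho,\tau,T,T')$ such that every system \eqref{sys}, in every dimension, satisfies
\[
G(T')\le C\,G(T)^N .
\]
Thus finite time stability with respect to $\{\xi,M\xi,[0,T]\}$ implies finite time stability with respect to $\{\xi,CM^N\xi,[0,T']\}$.
\end{theorem}

\begin{proof}
Let $M=G(T)$. As $M\ge1$, we may take $N$ as small as the hypothesis allows.

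\emph{Step 1: arbitrary inputs.} We claim that, for all $x_0$, $v$ and $f$,
\begin{equation}\label{three}
\|R\mathcal Ex_0\|_\Sigma\le CM\|x_0\|,\qquad
\|RPv\|_\Sigma\le CM\|v\|_\Sigma,\qquad
\|Rf\|_\Sigma\le CM\|f\|_\Sigma .
\end{equation}
Measurable histories are allowed, so $\omega(0)$ and $z_-$ can be chosen independently in \eqref{xR}. This gives the first inequality. It also gives the second whenever $Vv$ vanishes on $(\tau,T]$, which is no restriction if $m=0$.

Let $m\ge1$ and $\vartheta=p^m\sigma(\tau)/2$. Any $v$ can be written as
\[
v=v_1+\delta_{\sigma(\tau)}*v_2,\qquad v_1=V^{-1}(\mathbf 1_{[0,\tau)}Vv),
\]
on $[0,\Sigma]$, with $\|v_1\|_\Sigma+\|v_2\|_\Sigma\le C\|v\|_\Sigma$. Call $s\in[0,\Sigma]$ \emph{good} if $\|H^jPv\|_s\le CM\|v\|_\Sigma$ for all $v$ and all $j\le m$. The number $0$ is good. Suppose that $s$ is good, and let $s'=\min\{s+2\vartheta,\Sigma\}$. By Lemma~\ref{lem:dil},
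\[
RPv=RPv_1+\sum_{j=0}^m\delta_{p^j\sigma(\tau)}*H^jPv_2,
\]
so $\|RPv\|_{s'}\le CM\|v\|_\Sigma$ for all $v$. Apply this to the inputs $\delta_{id}*v$, and use Lemma~\ref{lem:sep} with $b=1$, $\gamma_i=0$ and $f=Pv$. It follows that $s'-\vartheta$ is good. After at most $\lceil\Sigma/\vartheta\rceil$ rounds we reach $s'=\Sigma$, which proves the second inequality. The third follows from $Rf=f+RP\mathcal Sf$ on $[0,\Sigma]$.

\emph{Step 2: one extension.} Fix $b\in(0,L)$ and a new $\vartheta\in(0,\Sigma)$, with $\vartheta=0$ allowed if $m=0$. We show that the solution of \eqref{x} satisfies
\begin{equation}\label{step}
\|x\|_{F(b)-\vartheta}\le CMK,\qquad K=\|x\|_b+\|\omega\|_C .
\end{equation}
On $[0,\infty)$, define
\[
\bar v=\mathbf 1_{[0,F(b)]}\bigl(V^{-1}z_-+\mathcal S(x\mathbf 1_{[0,b]})\bigr),\qquad
\bar x=\mathcal E\omega(0)+P\bar v,\qquad g(s)=\bar x(b+s).
\]
Then $\|\bar v\|_\infty\le CK$. With $x_+=x\mathbf 1_{(b,L)}$, we have $x=\bar x+Hx_+$ on $[0,F(b)]$. Hence $\bar x=x$ on $[0,b]$, and $x_+=\delta_b*g+Hx_+$ on $[0,F(b)]$. By Lemma~\ref{lem:dil},
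\begin{equation}\label{future}
x_+=\sum_{j=0}^m\delta_{p^jb}*H^jg\qquad\text{on }[0,F(b)].
\end{equation}
Indeed, a term with $j\ge m+1$ vanishes up to $\sigma(j\tau)+p^jb=L-p^j(L-b)\ge F(b)$.

For $0<t\le b$, Lemmas~\ref{lem:ML} and~\ref{lem:theta} give $\Theta_t\bar x=\mathcal E\bar x(t)+P\Theta_t\bar v$. By \eqref{three}, both $R\Theta_t\bar x$ and $R\Theta_t(\bar x\mathbf 1_{[0,b]})$ are bounded by $CMK$ on $[0,\Sigma]$. So is their difference $R\Theta_t(\delta_b*g)$. Take $d$ from Lemma~\ref{lem:sep} and $t=b-id$, $0\le i\le m$. From the definition of $\Theta_t$,
\[
\alpha\Theta_{b-id}(\delta_b*g)=\eta_i*g,\qquad \eta_i=\delta_{id}-\alpha\,\delta_b*\psi_{b-id}.
\]
The second part of $\eta_i$ is carried by $[b,\infty)$ and has total variation $1-\alpha$. Lemma~\ref{lem:sep} therefore gives $\|H^jg\|_{\Sigma-\vartheta}\le CMK$ for $j\le m$. Since $F(b)\le\Sigma+p^jb$ for these $j$, \eqref{step} follows from \eqref{future}.

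\emph{Step 3: iteration.} Let $b_1=\Sigma$ and $b_{k+1}=F(b_k)-\vartheta$. We have $\|x\|_{b_1}\le CM\|\omega\|_C$, so \eqref{step} yields $\|x\|_{b_N}\le CM^N\|\omega\|_C$. As $F$ is increasing and $1$-Lipschitz, $b_N\ge s_N-N\vartheta$. Under either hypothesis, $\vartheta$ can be chosen so that $b_N\ge\sigma(T')$. The theorem follows from $y=e^{-t}Vx$ and \eqref{Vbound}.
\end{proof}

\begin{remark}
The proof works for any norm on $\mathbb R^n$, with the same constant. No such statement holds for the full nonhomogeneous class of \cite{ZT}: a time dependent Lipschitz term may vanish on $[0,T]$ and be arbitrarily strong afterwards.
\end{remark}

\subsection{Systems that attain the bound}

We now show that one more factor $M$ can appear just after every critical time. A chain of first order lags serves as a transport line, as in the linear chain trick \cite{MacDonald}.

\begin{theorem}\label{thm:low}
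Let $N\ge1$ and $t_{N-1}<T'<\infty$. There are $c,C,M_0>0$, depending only on $\alpha,\rho,\tau,T,T'$, such that for each $M\ge M_0$ some real system \eqref{sys} of dimension at most $C\log M$ satisfies
\[
G(T)\le M\qquad\text{and}\qquad G(T')\ge cM^N .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: the chain.} Say that $k\in\{0,\dots,N-2\}$ has type I if the first entry in \eqref{F} attains the minimum defining $F(s_k)$, and type II otherwise. Put $l_0=\pi_0=0$ and
\[
(l_{k+1},\pi_{k+1})=
\begin{cases}
(l_k+m,\ \pi_k+p^{-l_k}\sigma(r))&\text{for type I},\\
(l_k+m+1,\ \pi_k)&\text{for type II}.
\end{cases}
\]
By \eqref{clock} and induction, $s_k=\sigma(l_k\tau)+p^{l_k}\pi_k$. Write $l_*=l_{N-1}$. Since $\sigma(T')>s_{N-1}$, we have $T'>l_*\tau$, and we can fix $\vartheta>0$ with
\begin{equation}\label{sstar}
s_*:=\pi_{N-1}+N\vartheta\le\sigma(T'-l_*\tau).
\end{equation}

Let $\mu\ge1$ and $\Lambda>0$. Build a path with three kinds of edges. It starts with one \emph{amplifying} edge. Then, for $k=0,\dots,N-2$, append block $k$ followed by another amplifying edge. Block $k$ consists of $\lceil\Lambda(\pi_{k+1}-\pi_k+\vartheta)\rceil$ \emph{plain} edges and then $l_{k+1}-l_k$ \emph{delayed} edges. Number the vertices $0,\dots,n_*$ in order, so that
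\begin{equation}\label{length}
1\le n_*\le\Lambda(s_*-\vartheta)+2N+l_* .
\end{equation}
Let $l(a)$, the \emph{level} of the vertex $a$, be the number of delayed edges before $a$. Let $\kappa(a)$ be the number of amplifying edges before $a$. Define the matrix $\mathcal C$ by
\[
(\mathcal CX)_0=0,\qquad(\mathcal CX)_a=\Lambda\bigl(\mu^{\kappa(a)-\kappa(a-1)}X_{a-1}-X_a\bigr),\quad a\ge1.
\]
It is diagonally similar to the generator of a pure death chain. So, if $\Pi_s$ is a Poisson process of rate $\Lambda$,
\begin{align}
(e^{s\mathcal C})_{ab}&=\mu^{\kappa(a)-\kappa(b)}\Pr\{\max(a-\Pi_s,0)=b\},\label{P1}\\
\Lambda\int_0^s(e^{u\mathcal C})_{ab}\dd u&=\mu^{\kappa(a)-\kappa(b)}\Pr\{\Pi_s>a-b\},\qquad1\le b\le a.\label{P2}
\end{align}
Take $\Lambda=C_0\log(2\mu)$. By \eqref{length} and Chernoff's bound, a sufficiently large $C_0$, independent of $\mu$, ensures that
\begin{equation}\label{cher}
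n_*\le\Lambda(s_*-\vartheta/2),\qquad
\Pr\{|\Pi_s-\Lambda s|\ge\Lambda\vartheta/2\}\le\tfrac14\mu^{-N}\quad\text{for }0\le s\le p^{-l_*}L.
\end{equation}
Next, choose $\nu$ so large that both errors in Lemma~\ref{lem:fast} are at most $1/(4+\Lambda)$ on $[0,p^{-l_*}L]$. With $\mathcal A$ as in that lemma, set
\[
A_{ab}=p^{-\alpha l(a)}\mathcal A_{ab}\ \text{ if }l(a)=l(b),\qquad
\tilde B_{ab}=p^{-\alpha l(a)}\mathcal A_{ab}\ \text{ if }l(a)=l(b)+1,
\]
and let all other entries be zero. These matrices are complex. Passing to real and imaginary parts doubles the dimension and changes gains by a factor at most $\sqrt2$, so it suffices to estimate the complex system.

\emph{Step 2: its solutions.} Let $\|\omega\|_C\le1$. Split the data $\omega(0)$ and $\tilde Bz_-$ in \eqref{z} according to the $l_*+1$ levels, and consider the part on level $j$. It consists of a vector $z_0$ supported on that level and, if $j\ge1$, of the forcing $p^{-\alpha j}c_\nu\Lambda f\mathbf e_{b_j}$. Here $b_j$ is the first vertex of level $j$, $\mathbf e_b$ is a coordinate vector, and $f$ is the component of $z_-$ at $b_j-1$, so $|f|\le1$. Let $X$ solve the Caputo system
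\[
X=z_0+I^\alpha\bigl(\mathcal AX+c_\nu\Lambda v\,\mathbf e_{b_j}\bigr),\qquad v(s)=(V^{-1}f)(p^js),
\]
with $f=v=0$ if $j=0$. By scaling and Lemma~\ref{lem:V}, $w=V[X(p^{-j}\cdot)]$ satisfies $w=z_0+p^{-\alpha j}J(\mathcal Aw+c_\nu\Lambda f\mathbf e_{b_j})$. By \eqref{JS}, the solution of \eqref{z} with these data is
\begin{equation}\label{lift}
z_a=S^{\,l(a)-j}\,V[X_a(p^{-j}\cdot)]\quad\text{if }l(a)\ge j,\qquad z_a=0\quad\text{otherwise}.
\end{equation}

\emph{Step 3: the test interval.} By \eqref{lift}, $z_a$ vanishes on $[0,T]$ unless $0\le l(a)-j\le m$. In that case,
\[
\|z_a\|_T\le C\|X_a\|_{\bar s},\qquad\bar s=p^{-j}\sigma\bigl(T-(l(a)-j)\tau\bigr).
\]
Suppose that $b$ has level $j$ and $\kappa(a)-\kappa(b)\ge2$. The path from $b$ to $a$ then contains a whole block $k$, but at most $m$ delayed edges. So $k$ has type I, and all the delayed edges of that path lie in the block. Thus $j=l_k$ and $l(a)-j=m$, whence
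\[
\bar s=p^{-l_k}\sigma(r)=\pi_{k+1}-\pi_k,\qquad a-b\ge\Lambda(\bar s+\vartheta).
\]
By \eqref{cher}, the event $\Pi_{\bar s}\ge\Lambda(\bar s+\vartheta)$ has probability at most $\mu^{-N}$. Every other $b$ of level $j$ carries a weight $\mu^{\kappa(a)-\kappa(b)}\le\mu$. Hence \eqref{P1} and \eqref{P2} give, for $s\le\bar s$,
\[
\sum_{l(b)=j}(e^{s\mathcal C})_{ab}\le\mu+1,\qquad
\Lambda\int_0^s(e^{u\mathcal C})_{ab_j}\dd u\le\mu+1\quad(j\ge1).
\]
Also $\|v\|_{\bar s}\le C$ and $|\phi(\ii\nu s)|\le1/\alpha$. Lemmas~\ref{lem:ML} and~\ref{lem:fast} now yield $\|X_a\|_{\bar s}\le C\mu$. Summing over the levels, we obtain $G(T)\le C_1\mu$, with $C_1$ independent of $\mu$.

\emph{Step 4: the longer interval.} Take $\omega(0)=\mathbf e_0$ and $\omega=0$ on $[-\tau,0)$, so that $j=0$. By Lemma~\ref{lem:fast}, \eqref{P1} and \eqref{cher},
\[
|X_{n_*}(s_*)|\ge\alpha^{-1}\mu^N\Pr\{\Pi_{s_*}\ge n_*\}-\tfrac14\ge\tfrac12\mu^N .
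\]
By \eqref{lift}, \eqref{Vbound} and \eqref{sstar}, $\|z_{n_*}\|_{T'}=\|VX_{n_*}\|_{T'-l_*\tau}\ge c\mu^N$. Hence $G(T')\ge c\mu^N$. It remains to take $\mu=M/(\sqrt2\,C_1)$. The real dimension is $2(n_*+1)\le C\log M$.
\end{proof}

Theorems~\ref{thm:up} and~\ref{thm:low} together give the following.

\begin{corollary}\label{cor}
Let $N\ge2$. If $t_{N-1}<T'<t_N$, or if $T'=t_N$ and $T\le\tau$, then
\[
cM^N\le W(M;T,T')\le CM^N\qquad\text{for all }M\ge M_0 .
\]
If $T'=t_N$ and $T>\tau$, then $cM^N\le W(M;T,T')\le CM^{N+1}$ for $M\ge M_0$. For every $T>0$ and every $N$, $W(M;T,\infty)/M^N\to\infty$ as $M\to\infty$.
\end{corollary}

\subsection{Systems without the delayed term}

When $B=0$, the total time $\sigma(\infty)=L$ shown by the clock is all that matters. A test of any positive length then controls the whole half-line.

\begin{theorem}\label{thm:free}
Let $0<T<T'\le\infty$ and
\[
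N=\left\lceil\frac{1-e^{-\rho T'/\alpha}}{1-e^{-\rho T/\alpha}}\right\rceil .
\]
Every system \eqref{sys} with $B=0$ satisfies $G(T')\le C\,G(T)^N$, where $C=C(\alpha,\rho,T)$. For all large $M$, some real system with $B=0$ has $G(T)\le M$ and $G(T')\ge cM^N$, where $c=c(\alpha,\rho,T,T')>0$.
\end{theorem}

\begin{proof}
Here $y=e^{-t}V\mathcal E\omega(0)$. By \eqref{Vbound}, $\|\mathcal E\|_\Sigma\le CG(T)$ and $G(T')\le C(\alpha)\|\mathcal E\|_{\sigma(T')}$, also for $T'=\infty$. Lemmas~\ref{lem:ML} and~\ref{lem:theta} give $(\Theta_t\mathcal E)(s)=\mathcal E(s)\mathcal E(t)$, so
\[
\|\mathcal E(t+s)\|\le\alpha\|\mathcal E\|_t\|\mathcal E\|_s+(1-\alpha)\bigl(\|\mathcal E\|_t+\|\mathcal E\|_s\bigr)\le2\|\mathcal E\|_t\|\mathcal E\|_s .
\]
Thus $\|\mathcal E\|_{N\Sigma}\le2^{N-1}\|\mathcal E\|_\Sigma^N$. Since $\sigma(T')\le N\Sigma$ and $N\le\lceil L/\Sigma\rceil$, the upper bound follows.

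For the lower bound, choose a finite $T''\le T'$ with $\sigma(T'')>(N-1)\Sigma$. Run the construction of Theorem~\ref{thm:low} for $T''$, with $m=0$, $r=T$, and every block declared to be of type I. Then $l_k=0$ and $\pi_k=k\Sigma$, and \eqref{sstar} can be met. There are no delayed edges, so $B=0$, and Steps 2--4 apply unchanged.
\end{proof}

\begin{remark}\label{rem:caputo}
For the Caputo delay systems of \cite{Lazarevic}, that is, for $\rho=0$, the exact exponent is $\lceil T'/T\rceil$ for every finite $T'>T$. In that case $V$ is the identity, $\sigma(t)=t$, $p=1$ and $F(s)=s+T$. Lemma~\ref{lem:sep} is unavailable, but it is not needed, because $R$ commutes with scalar convolutions. In Step 1 of the proof of Theorem~\ref{thm:up}, cut $v$ into $m+1$ translates of inputs carried by $[0,\tau)$. In Step 2, use $x_+=\delta_b*Rg$ and $\eta_0*Rg=R(\eta_0*g)$, and invert $\eta_0$ by a Neumann series. The chain of Theorem~\ref{thm:free} gives the lower bound.
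\end{remark}

\section{Illustrative Examples}\label{sec:4}

We use the values of $\alpha,\rho,\tau$ and the final horizons from the two examples of \cite{ZT}, and let the matrices be arbitrary. Write $u_k=e^{-t_k/L}$. In the first example the test is shorter than the delay.

\begin{example}
Let $\alpha=\rho=0.5$, $\tau=0.2$, $T=0.1$ and $T'=4$. Then $L=1$, $m=0$, and \eqref{rec} becomes
\[
u_{k+1}=\max\{u_k-1+e^{-0.1},\ e^{-0.2}u_k\},\qquad u_0=1.
\]
The second entry is the larger one once $u_k<1/(1+e^{-0.1})\approx0.5250$. This first happens at $u_5\approx0.5242$. So $t_5\approx0.646$, and $t_k=t_5+0.2(k-5)$ for $k\ge5$. As $t_{21}<4<t_{22}$, the worst gain on $[0,4]$ is of order $M^{22}$. Without tempering it is of order $M^{40}$, by Remark~\ref{rem:caputo}. With tempering and $B=0$, Theorem~\ref{thm:free} gives $M^{11}$, both on $[0,4]$ and on $[0,\infty)$. For $B=0$ and any $T\ge\ln2$, the exponent on the half-line is $2$.
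\end{example}

In the second example the test is lengthened slightly beyond the delay.

\begin{example}
Let $\alpha=0.3$, $\rho=0.8$, $\tau=0.2$ and $T'=3$, so that $L=0.375$. For $T=0.2$ we have $t_k=0.2k$, and the exact exponent is $15$. For $T=0.25$ we have $m=1$ and $r=0.05$, and \eqref{rec} gives $u_1\approx0.5134$ and $u_2\approx0.2280$. From then on the second entry is the larger one. Hence $t_2\approx0.554$, and $t_k=t_2+0.4(k-2)$ for $k\ge2$. As $t_8<3<t_9$, the exact exponent drops to $9$. For Caputo systems it only drops to $12$.
\end{example}

\section{Conclusion}\label{sec:5}

For the homogeneous TFS \eqref{sys}, the singular values in the criteria of \cite{ZT} can be replaced by the gain on a test interval. The price of a longer horizon is an integer power of that gain, which increases by one at each critical time \eqref{rec}. Chains of oscillators show that no criterion based on the test gain alone can do better. For long horizons, the critical times are spaced by the length of the test rounded up to a whole number of delays.

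Three questions remain. We have not decided the exponent at $T'=t_N$, $N\ge2$, when $T>\tau$. Our extremal systems have dimension of order $\log M$, and the growth law in a fixed dimension may be different. Finally, we have not optimized the constants, which would be needed for numerical use of Theorem~\ref{thm:up}.

\end{document}
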